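# A SHORT PROOF OF A CORRECTED ERROR BOUND FOR AUGMENTED REDUCED ORDER HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinkenschloss and Jando state that, for a class of diagonalizable optimal control problems with initial value controls, adding the gradient to a reduced order model (ROM) basis lowers the Euclidean solution error by an explicit amount. This paper shows that the statement is false in its published generality: the error can increase, even when all eigenvalues of the state operator are positive. We give a short proof of their inequality, with its original constant, when the discarded eigenvalues are nonnegative and the horizon $T$ and regularization parameter $\beta$ satisfy $T\ge\min\{1,\,3\beta\log(e+1/\beta)\}$. As $\beta\to0$, this restriction on $T$ is sharp up to a constant factor. Their bound for Hessian vector products, and their solution bound taken in a scaled residual norm, are proved for the whole diagonalizable class without further restrictions.

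**Key words.** optimal control, reduced order models, Hessian approximation, Jensen's inequality, logarithmic convexity

**AMS subject classifications.** 49M05, 65F10, 65F60, 26A51

## 1. Introduction

We revisit the error analysis of the augmented ROM Hessians of Heinkenschloss and Jando [4]. Given $T,\beta>0$, a real matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$, and data $c,f\in L^2(0,T;\mathbb R^n)$ and $c_T\in\mathbb R^n$, the problem is

$$
\min_{s\in\mathbb R^n} J(s)=\int_0^T\Big(\tfrac12\|y(t)\|^2+c(t)^Ty(t)\Big)dt+\tfrac12\|y(T)\|^2+c_T^Ty(T)+\tfrac\beta2\|s\|^2, \tag{1.1a}
$$

where $\|\cdot\|$ is the Euclidean norm and

$$
y'(t)+\Lambda y(t)=f(t),\quad t\in(0,T),\qquad y(0)=s. \tag{1.1b}
$$

This is the setting of the error bounds in [4], written in an eigenbasis of the state operator; see [4, (4.3)].

The basic ROM keeps the first $k<n$ modes, and the augmented ROM also includes the gradient $g=\nabla J(0)$. Let $s_*$ solve (1.1), and let $s^{\rm bsc}$ and $s^{\rm aug}$ be the approximations obtained from the two ROM Hessians. Define

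$$
h(\lambda)=e^{-2\lambda T}+\int_0^Te^{-2\lambda t}\,dt,\qquad 
\lambda(a)=\sum_{i>k}\lambda_ia_i^2\Big/\sum_{i>k}a_i^2 . \tag{1.2}
$$

The main result on the solution error, [4, Thm. 3], asserts that $\sum_{i>k}g_i^2>0$ implies

$$
\|s_*-s^{\rm aug}\|^2\le\|s_*-s^{\rm bsc}\|^2-\left(\frac{h(\lambda(g))}{\beta\,(h(\lambda_{k+1})+\beta)}\right)^2\sum_{i>k}g_i^2<\|s_*-s^{\rm bsc}\|^2. \tag{1.3}
$$

**This assertion is false, so it cannot be proved at its published strength.** Section 4 gives counterexamples and locates the invalid step in the original proof. We prove (1.3) when $\lambda_{k+1}\ge0$ and $T\ge\min\{1,3\beta\log(e+1/\beta)\}$, and we show that neither assumption can simply be dropped. Both hold, for every $\beta$, $k$, and mesh, in the semidiscretized model problem of [4, sect. 3] without advection and with observation on the whole domain. There $T=1$ and all eigenvalues are positive.

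Our argument reduces (1.3) to a lower bound for an average of the filter function $\phi=h/(h+\beta)$. The difficulty is that $\phi$ need not be convex, although $h$ is. We therefore apply Jensen's inequality to one of two explicit convex minorants of $\phi$. No derivative of $h$ is computed.

The closest earlier work is [4] itself, and we know of no other proof or correction of (1.3). The idea of applying Jensen's inequality to $h$ at the Rayleigh quotient $\lambda(a)$ comes from that paper. So does the argument for the Hessian vector product bound [4, Thm. 5], which is correct; there we only shorten the proof that $h$ is convex. The eigenvector ROM is related to the Hessian-based reduction of Bashir et al. [1].

On the discarded modes, the augmentation is one step of the Lanczos method for a matrix function. Druskin [2] proved monotonicity of the Lanczos error for the exponential and for Laplace transforms, and Frommer [3] gave a proof for Stieltjes functions of positive definite matrices. The function $h$ is such a Laplace transform, but $\phi$ in general is not. We use no result from [1, 2, 3, 4] in our proofs.

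Section 2 derives the Hessians and the properties of $h$ that we need. Section 3 proves the error bounds, and section 4 contains the counterexamples.

## 2. Hessian computations

### 2.1. Full order problem

The state depends on $s$ through the term $e^{-\Lambda t}s$. Hence

$$
\nabla J(s)=(H+\beta I)s+g,\qquad H=h(\Lambda).
$$

**Lemma 1.** *The function $h$ is a decreasing convex bijection from $\mathbb R$ onto $(0,\infty)$. The function $h/\sqrt{h+\beta}$ is also convex.*

*Proof.* The first statement follows from (1.2), which expresses $h$ as a positive combination of the functions $e^{-2\lambda t}$, $0<t\le T$. Likewise, $h+\beta$ is a positive combination of exponentials, so it is log-convex by Hölder's inequality. Thus $u=\frac12\log(1+h/\beta)$ is positive and convex. Since $\sinh$ is increasing and convex on $[0,\infty)$, the function $h/\sqrt{h+\beta}=2\sqrt\beta\,\sinh u$ is convex. $\square$

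### 2.2. ROM Hessians

Let $V$ have orthonormal columns. Projecting the homogeneous state equation onto the range of $V$ replaces $e^{-\Lambda t}s$ by $Ve^{-V^T\Lambda Vt}V^Ts$. The resulting ROM Hessian is $V\,h(V^T\Lambda V)\,V^T$.

The basic ROM uses $V=[e_1,\dots,e_k]$. To augment it by a vector $a$ with $N=\sum_{i>k}a_i^2>0$, one appends the column

$$
v=N^{-1/2}(0,\dots,0,a_{k+1},\dots,a_n)^T.
$$

The projected matrix is then $\operatorname{diag}(\lambda_1,\dots,\lambda_k,\lambda(a))$, and therefore

$$
H^{\rm bsc}=\operatorname{diag}(h(\lambda_1),\dots,h(\lambda_k),0,\dots,0),\qquad H^{\rm aug}=H^{\rm bsc}+h(\lambda(a))\,vv^T. \tag{2.1}
$$

## 3. Error bounds for the augmented ROM

For the augmenting vector $a$ and a function $F$, we write

$$
\bar\lambda=\lambda(a),\qquad m=h(\bar\lambda),\qquad \langle F\rangle=\frac1N\sum_{i>k}F(\lambda_i)\,a_i^2 .
$$

Jensen's inequality says that $\langle F\rangle\ge F(\bar\lambda)$ if $F$ is convex on $[\lambda_{k+1},\lambda_n]$. Both error comparisons rest on the identity

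$$
\sum_{i>k}\Big[F(\lambda_i)^2-\big(F(\lambda_i)-F(\bar\lambda)\big)^2\Big]a_i^2=N\,F(\bar\lambda)\,\big(2\langle F\rangle-F(\bar\lambda)\big). \tag{3.1}
$$

### 3.1. Augmentation by the gradient

Let $a=g$. The vectors $s_*$, $s^{\rm bsc}$, $s^{\rm aug}$ solve $(K+\beta I)s=-g$ with $K=H$, $H^{\rm bsc}$, $H^{\rm aug}$, respectively. By (2.1), their first $k$ components agree. Since $H^{\rm aug}v=mv$, the remaining components are

$$
(s_*)_i=-\frac{g_i}{h(\lambda_i)+\beta},\qquad s_i^{\rm bsc}=-\frac{g_i}{\beta},\qquad s_i^{\rm aug}=-\frac{g_i}{m+\beta},\qquad i>k. \tag{3.2}
$$

Set $\phi=h/(h+\beta)$ and $p=\phi(\bar\lambda)$. For $i>k$, the basic error is $\phi(\lambda_i)g_i/\beta$ and the augmented error is $(\phi(\lambda_i)-p)g_i/\beta$. Thus (3.1) gives

$$
\|s_*-s^{\rm bsc}\|^2-\|s_*-s^{\rm aug}\|^2=N\beta^{-2}\,p\,\big(2\langle\phi\rangle-p\big). \tag{3.3}
$$

**Theorem 2.** *Let $\sum_{i>k}g_i^2>0$. Then (1.3) holds under either of the following conditions:*

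(a) $h(\lambda_{k+1})+\beta\le3\,\big(h(\lambda(g))+\beta\big)$;

(b) $\lambda_{k+1}\ge0$ *and* $T\ge\min\{1,\,3\beta\log(e+1/\beta)\}$.

*Proof.* Let $r=(m+\beta)/(h(\lambda_{k+1})+\beta)\in(0,1]$. The term subtracted in (1.3) is $N\beta^{-2}p^2r^2>0$. By (3.3), it suffices to show that

$$
\langle\phi\rangle\ge p\,\frac{1+r^2}{2}. \tag{3.4}
$$

*Case 1: $r\ge1/3$.* Since $h(\lambda_i)\le h(\lambda_{k+1})$ for $i>k$, Lemma 1 and Jensen's inequality give

$$
\langle\phi\rangle\ge\frac{\big\langle h/\sqrt{h+\beta}\,\big\rangle}{\sqrt{h(\lambda_{k+1})+\beta}}\ge\frac{m/\sqrt{m+\beta}}{\sqrt{h(\lambda_{k+1})+\beta}}=p\sqrt r.
$$

The concave function $\sqrt r-(1+r^2)/2$ is nonnegative at $r=1/3$ and at $r=1$, so (3.4) follows.

*Case 2: $r<1/3$.* Now (a) fails, so (b) holds. For $\lambda\ge0$, the inequality $e^x\ge1+x$ yields

$$
h(\lambda)\ge\int_0^Te^{-2\lambda t}dt\ge\frac1{2\lambda+1/T},\qquad\text{hence}\qquad \phi(\lambda)\ge\frac1{1+\beta(2\lambda+1/T)}.
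$$

The last expression is convex on $[0,\infty)$. Put $\varepsilon=e^{-2\bar\lambda T}\le m$. Jensen's inequality and $2\bar\lambda m=2\bar\lambda\varepsilon+1-\varepsilon$ give

$$
\frac p{\langle\phi\rangle}\le\frac{m\,\big(1+\beta(2\bar\lambda+1/T)\big)}{m+\beta}\le1+D,\qquad D=\frac{\beta}{m+\beta}\Big(2\bar\lambda\varepsilon+\frac mT\Big).
$$

Each alternative in (b) implies $D\le2/3$:

- Suppose $T\ge1$. Then $2\bar\lambda\varepsilon\le1/e$. Moreover, $r<1/3$ implies $2(m+\beta)<h(\lambda_{k+1})\le h(0)=1+T\le2T$. Hence $\beta m/(m+\beta)\le(m+\beta)/4<T/4$, and $D<1/e+1/4<2/3$.

- Suppose $T\ge3\beta L$, where $L=\log(e+1/\beta)\ge1$. Then $2\bar\lambda T=\log(1/\beta)+\log(\beta/\varepsilon)\le L(1+\beta/\varepsilon)$. Hence $2\bar\lambda\varepsilon\le L(m+\beta)/T$, and $D\le\beta(L+1)/T\le2/3$.

Therefore $\langle\phi\rangle\ge3p/5$. Since $(1+r^2)/2<5/9<3/5$, this proves (3.4). $\square$

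### 3.2. Augmentation by the initial data

Now let $a=s$ be the vector to which the Hessian is applied. The next result is [4, Thm. 5] at full strength. It places no restriction on $T$, $\beta$, or the signs of the eigenvalues.

**Theorem 3.** *If $\sum_{i>k}s_i^2>0$, then*

$$
\|Hs-H^{\rm aug}s\|^2\le\|Hs-H^{\rm bsc}s\|^2-h(\lambda(s))\sum_{i>k}h(\lambda_i)s_i^2<\|Hs-H^{\rm bsc}s\|^2 .
$$

*Proof.* By (2.1), both errors vanish for $i\le k$. For $i>k$, the basic error is $h(\lambda_i)s_i$ and the augmented error is $(h(\lambda_i)-m)s_i$. By (3.1) and $\langle h\rangle\ge m$, their squared norms differ by

$$
Nm\,(2\langle h\rangle-m)\ge Nm\langle h\rangle\ge Nm^2>0. \qquad\square \tag{3.5}
$$

The same estimate gives a version of (1.3) that needs neither condition of Theorem 2.

**Corollary 4.** *Let $a=g$ and $\sum_{i>k}g_i^2>0$. For all $T,\beta>0$ and all real eigenvalues, (1.3) holds with $\|\cdot\|$ replaced by the scaled residual norm*

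$$
\|x\|_{\rm res}=\|(H+\beta I)x\|\big/\big(h(\lambda_{k+1})+\beta\big).
$$

*Proof.* By (3.2),

$$
(H+\beta I)(s_*-s^{\rm bsc})=\frac{(H-H^{\rm bsc})g}{\beta},\qquad (H+\beta I)(s_*-s^{\rm aug})=\frac{(H-H^{\rm aug})g}{m+\beta}.
$$

Since $m+\beta>\beta$, (3.5) with $s=g$ shows that the squared norm of the first vector exceeds that of the second by at least $Nm^2/\beta^2$. Divide by $(h(\lambda_{k+1})+\beta)^2$. $\square$

## 4. Counterexamples

Every $g\in\mathbb R^n$ is the gradient at zero of a problem (1.1): take $f=c=0$ and $c_T=e^{\Lambda T}g$. We may therefore prescribe $g$ freely.

### 4.1. An example with three modes

Let $T=\beta=1$, $k=1$, $\Lambda=\operatorname{diag}(-21,-20,5)$, and $g=(0,1,2)^T$. Then $\lambda(g)=0$, $m=2$, $h(-20)>e^{40}$, and $h(5)=0.1+0.9e^{-10}$. From (3.2),

$$
s_*\approx-(0,\,0,\,1.818)^T,\qquad s^{\rm bsc}=-(0,\,1,\,2)^T,\qquad s^{\rm aug}=-(0,\,\tfrac13,\,\tfrac23)^T.
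$$

Thus $\|s_*-s^{\rm bsc}\|^2\approx1.03$, whereas $\|s_*-s^{\rm aug}\|^2\approx1.44$.

The invalid step in [4] is the passage to inequality (4.39) of that paper. Each summand there is a positive factor times

$$
B_i=h(\lambda_i)^2(m+\beta)^2-(m-h(\lambda_i))^2\beta^2,
$$

and the positive factor is replaced by a lower bound. This is justified when $B_i\ge0$, but in our example $B_3\approx-3.52$. The estimate of $\sum_{i>k}B_ig_i^2$ in [4] is correct, and it amounts to Corollary 4.

### 4.2. The role of the assumptions

The next theorem shows that neither assumption in Theorem 2(b) can be removed. It also shows that the order $\beta\log(1/\beta)$ of the restriction on $T$ cannot be improved as $\beta\to0$.

**Theorem 5.** *For all $T,\beta>0$ and $k\ge1$, there is a problem (1.1) with $n=k+2$ such that*

$$
\|s_*-s^{\rm aug}\|>\|s_*-s^{\rm bsc}\|.
$$

*If $\beta<e^{-18}$ and $T\le\frac14\beta\log(e+1/\beta)$, all its eigenvalues can be chosen positive.*

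*Proof.* By Lemma 1, there are numbers $\mu<\lambda_{k+2}$ with

$$
h(\mu)\ge7\beta,\qquad h(\lambda_{k+2})\le2\beta/5. \tag{4.1}
$$

Set $\lambda_1=\dots=\lambda_{k+1}=5\mu-4\lambda_{k+2}$ and $g=(0,\dots,0,1,2)^T$. Then $\bar\lambda=\mu$. Using $\phi<1$ and (4.1), we obtain

$$
2\langle\phi\rangle<2\Big(\frac15+\frac45\cdot\frac27\Big)=\frac67<\frac78\le p.
$$

Hence (3.3) is negative.

For the second statement, let $\ell=\log(1/\beta)>18$, and choose $2T\mu=\ell-2$ and $2T\lambda_{k+2}=\ell+2$. Since $T\le\beta(\ell+2)/4$,

$$
h(\mu)\ge e^2\beta>7\beta,\qquad h(\lambda_{k+2})\le e^{-2}\beta+\frac{T}{\ell+2}\le\Big(e^{-2}+\frac14\Big)\beta<\frac25\beta .
$$

Thus (4.1) holds, and $2T\lambda_1=\ell-18>0$. $\square$

## 5. Conclusions

For problem (1.1), augmenting the eigenvector ROM by a vector outside its range improves the Hessian product with that vector. When the vector is the gradient, it also reduces the residual of the optimality system. The Euclidean solution error, however, can increase.

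The inequality stated in [4, Thm. 3] is valid when the discarded eigenvalues are nonnegative and $T\ge\min\{1,3\beta\log(e+1/\beta)\}$. These conditions are sufficient, and they do not characterize all valid cases. For small $\beta$, Theorems 2 and 5 place the best constant in the restriction on $T$ between $1/4$ and $3$. We have not determined this constant, and we have not treated nonsymmetric state operators or time-discrete problems.
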